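# Sharp Limits on Bootstrapping Nested Error Models with Small Areas

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiongo & Nguimkeu (2016) justify a bootstrap for robust small-area predictors through the convergence, in Mallows distance, of its resampling distributions to those of the random effect and the error. Their assumptions amount to normality. We determine how much of this convergence can be kept under zero means and finite variances alone, when each area has $m\ge2$ sampled units and the number of areas grows. Let $\sigma_e^2$ be the error variance. The characteristic function of the random effect is always identified for $|t|\le\pi\sqrt{m^2-1}/\sigma_e$, and no longer interval is valid in general. With symmetric errors, the smallest limiting first-order Mallows error that an estimator of the random-effect distribution can guarantee is exactly $\sigma_e/\sqrt{4m^2-1}$. Without symmetry it is asymptotic to $\sigma_e/(2m)$ for both distributions. For the Huber version of the Sinha–Rao predictor, with fixed parameters, bounded variances and a nondegeneracy condition, the best attainable error in estimating the mean squared error has exact order $m^{-2}$, in the worst case over the size of the area of interest. Residual resampling can be wrong by order $m^{-1/2}$ in both problems.

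**Keywords:** Small-area estimation; Bootstrap; Mallows distance; Partial identification; Lower bound

## 1 Introduction

Robust predictors of small-area means, such as that of Sinha & Rao (2009), are nonlinear in the data, and their mean squared error (MSE) is often estimated by a bootstrap. Under the nested error model this requires two resampling distributions, one for the random effects and one for the errors. For the empirical best linear unbiased predictor it is enough that they reproduce a few moments (Hall & Maiti 2006). The MSE of a robust predictor depends on the two distributions as a whole.

Jiongo & Nguimkeu (2016) resample rescaled residuals. The first step of their validity proof, in their Lemma 3, is that both resampling distributions converge to the true ones in Mallows distance, even when every area stays small. That step assumes that the true distributions are stable, and a stable law with finite variance is normal. We ask how close any bootstrap can come to this convergence without distributional assumptions.

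Earlier work gives conditions for exact recovery. Kotlarski (1967) identifies both distributions from two units per area when their characteristic functions have no zeros. Neumann (2007), Evdokimov & White (2012) and Capitao-Miniconi et al. (2024) replace this condition by weaker restrictions on the zeros or by light tails. It is well known that identification can fail without such conditions, but we know of no sharp bound on the size of the failure. With $m$ units per area, the area means recover the random-effect distribution to within $\sigma_e/\sqrt m$. Faster rates in $m$ are known for smooth random-effect densities (Jochmans & Weidner 2019) and for the binomial likelihood (Tian et al. 2017).

In this paper we assume only zero means and finite variances, and obtain three results. First, we find the longest intervals on which the two characteristic functions are always identified (Theorem 1). Second, we show that the best guaranteed Mallows error has order $\sigma_e/m$. For the random-effect distribution under symmetric errors, we find its exact value in the first-order distance for every $m$ (Theorem 2). Third, for the Huber version of the Sinha–Rao predictor with fixed parameters, under the variance bounds and nondegeneracy condition of Assumption A2, the best guaranteed error of an MSE estimator has order $m^{-2}$ (Theorem 3). The lower bound in this last result concerns an area larger than the others, and it holds even though that area is part of the sample.

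Several of our tools are borrowed. Treating a ratio of Fourier transforms as a partially defined character, and building counterexamples from spectral gaps, are familiar from the study of higher-order correlations (Jaming & Kolountzakis 2003). We also use the kernels of Bohman (1960) and Krein (1938), and an inequality of Rio (2009). Minimum distance fitting of this model is due to Neumann (2007) and, in the Mallows metric, Arellano & Bonhomme (2023). The new step is to locate exactly, from the error variance, the first frequency at which identification can fail.

Section 2 sets out the model and the results we quote. Section 3 describes a bootstrap and states the three theorems. Section 4 compares it with residual resampling, Section 5 concludes, and Section 6 contains the remaining proofs.

## 2 Preliminaries

### 2.1 Underlying Model

The data follow the nested error model
$$y_{ij}=x_{ij}^\top\beta+v_i+e_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,m. \tag{1}$$

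**Assumption A0.** The $v_i\sim F_v$ and $e_{ij}\sim F_e$ are independent, with zero means and finite variances $\sigma_v^2$ and $\sigma_e^2>0$.

**Assumption A1.** The size $m\ge2$ is fixed and $k\to\infty$. The covariates are bounded, and a consistent estimator $\hat\beta$ is available.

Our lower bounds also apply to estimators that know $\beta$.

A *model* is a pair $\mathcal M=(F_v,F_e)$ satisfying A0, with characteristic functions $\phi_v,\phi_e$. Let $\mathcal C$ be the class of all models and $\mathcal C_s$ the subclass with $F_e$ symmetric. Write $P_{\mathcal M}$ for the law of $Y=(v+e_1,\dots,v+e_m)$. Two models $\mathcal M,\tilde{\mathcal M}$ are *equivalent* if $P_{\mathcal M}=P_{\tilde{\mathcal M}}$. Equivalent models have the same variances. Three frequencies will be important:
$$U_v=\frac{\pi\sqrt{m^2-1}}{\sigma_e},\qquad U_e=\Big(1-\frac1m\Big)U_v,\qquad U_s=\frac{\pi\sqrt{m^2-1/4}}{\sigma_e}.$$

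For $q\ge1$, the Mallows distance $d_q(F,\tilde F)$ is the infimum of $(E|X-\tilde X|^q)^{1/q}$ over all couplings of $F$ and $\tilde F$. An estimator $\hat F$ of $F_v$ has *$d_q$-accuracy $r$* on a class if
$$P\{d_q(\hat F,F_v)>(r+\varepsilon)\sigma_e\}\to0\quad\text{as }k\to\infty$$
for every $\varepsilon>0$ and every model in the class. Accuracy for $F_e$ is defined in the same way.

### 2.2 Robust Prediction

When discussing the MSE, we add to (1) one area of interest with $n$ sampled units out of $N$. The size $n$ is arbitrary but does not depend on $k$. Let $Y_j=v+e_j$, $j\le n$, be its deviations from the regression, and let $\psi_c(x)=\max\{-c,\min(c,x)\}$. With its parameters held fixed, the Sinha–Rao predictor $\hat v$ solves
$$\sum_{j=1}^n\psi_c(Y_j-\hat v)=\gamma\,\psi_{c'}(\hat v-\mu). \tag{2}$$
Here $c=b\sigma_{eR}$, $c'=b\sigma_{vR}$ and $\gamma=\sigma_{eR}^2/\sigma_{vR}^2$, where $b$ is the tuning constant and $\sigma_{eR},\sigma_{vR}$ are the robust scales. The constant $\mu$ is the robust intercept minus the true one. If the roots of (2) form an interval, we take its midpoint.

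The resulting predictor of the area mean has MSE $(1-n/N)^2\{M_n+\sigma_e^2/(N-n)\}$, where
$$M_n=M_n(\mathcal M)=E(\hat v-v)^2 .$$
Since $\sigma_e^2$ can be estimated consistently, we concentrate on $M_n$. Fix $p\in(0,1)$. The next assumption is used only for results on $M_n$. It prevents the estimating equation from being flat at its root.

**Assumption A2.** We have $\sigma_v,\sigma_e\le1$, and the root $\xi$ of $E\psi_c(e-\xi)=0$ satisfies $P(|e-\xi|\le c/2)\ge p$.

### 2.3 Some Known Results

Write $\mathcal Ff(t)=\int e^{itx}f(x)\,dx$. A continuous integrable $f$ has *band* $a$ if $\mathcal Ff$ vanishes outside $[-a,a]$. For such $f$, every $h>0$ and every $\theta$, the Poisson formula gives
$$h\sum_{x\in\theta+h\mathbb Z}f(x)=\sum_{j\in\mathbb Z}e^{-2\pi ij\theta/h}\,\mathcal Ff(2\pi j/h). \tag{3}$$
The right side equals $\int f$ when $a\le2\pi/h$.

Bohman's (1960) density
$$B_\sigma(x)=\frac{4\sigma^3}{\pi^2}\,\frac{\cos^2\{\pi x/(2\sigma)\}}{(\sigma^2-x^2)^2}$$
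has variance $\sigma^2$ and band $\pi/\sigma$. We also fix an even density $\omega$ with band 1 and $\omega(0)>0$ that is the square of a real Schwartz function. It has finite Fisher information and finite moments of all orders.

For each $U>0$ there are real integrable kernels $K_1,K_2$ such that
$$\mathcal FK_r(t)=(-it)^{-r}\ \text{ for }|t|\ge U,\qquad \|K_1\|_1=\frac{\pi}{2U},\qquad \|K_2\|_1=\frac{\pi^2}{8U^2} \tag{4}$$
(Krein 1938; see Littmann 2005). The kernels for different $U$ are obtained by rescaling.

For laws $F,\tilde F$ with equal means and finite variances, put $L(x)=\int(z-x)_+\,d(F-\tilde F)(z)$. This function is integrable, and $\|L\|_1$ is the Zolotarev distance of order two. Rio's inequality states that
$$d_2(F,\tilde F)^2\le4\|L\|_1 \tag{5}$$
(Rio 2009; see Bołbotowski & Bouchitté 2025, Theorem 3.1).

Finally, nonempty open subsets $A,A'$ of a circle of length $r$ satisfy
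$$|A+A'|\ge\min(r,|A|+|A'|) \tag{6}$$
(Macbeath 1953). We write $lA$ for the set of sums of $l$ elements of $A$.

## 3 The Attainable Accuracy of the Bootstrap

### 3.1 Description of the Bootstrap Method

Our upper bounds are attained by the following procedure, run over either $\mathcal C$ or $\mathcal C_s$.

**Step 1:** Form the empirical law $\hat P$ of the $k$ residual vectors $(y_{ij}-x_{ij}^\top\hat\beta)_{j\le m}$.

**Step 2:** From a fixed countable $d_2$-dense list of models in the class, take the first $\hat{\mathcal M}=(\hat F_v,\hat F_e)$ for which $d_2(P_{\hat{\mathcal M}},\hat P)$ is within $1/k$ of its infimum.

**Step 3:** Draw $v^*$ from $\hat F_v$ and $e_1^*,\dots,e_n^*$ from $\hat F_e$, and solve (2) for $\hat v^*$. The MSE estimator is $\hat M_n=E_*(\hat v^*-v^*)^2=M_n(\hat{\mathcal M})$.

**Step 4:** This step is used only to optimize $d_1$-accuracy. Let $\hat F$ be $\hat F_v$ or $\hat F_e$. Let $U$ be $U_v$ or $U_e$ accordingly, or $U_s$ for $F_v$ on $\mathcal C_s$, evaluated at the fitted variance. Put $H=\hat F-K_1*d\hat F$ and
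$$Q(s)=\int\big[1\{H(x)<s\}-1\{x<0\}\big]\,dx,\qquad 0<s<1.$$
The corrected estimator $\check F$ is the law of $Q$ at a uniform random point.

**Lemma 1.** *Suppose that A0 and A1 hold and that the true model $\mathcal M$ lies in the chosen class. Let $\Gamma$ be a $d_2$-continuous real function on the class, and let $\bar\Gamma$ be its supremum over the models in the class equivalent to $\mathcal M$. Then $P\{\Gamma(\hat{\mathcal M})>\bar\Gamma+\varepsilon\}\to0$ for every $\varepsilon>0$.*

The proofs of all the lemmas are in the Appendix. By Lemma 1, our task is to determine how different two equivalent models can be.

### 3.2 The Identified Frequencies

Fix two equivalent models and let $S=\{t:\phi_e(t)\ne0\}$.

**Lemma 2.** *We have $|\phi_e|=|\tilde\phi_e|$, and $\chi=\tilde\phi_e/\phi_e$ extends to a locally constant function on the closure $\bar S$. There is $\delta>0$ such that*
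$$\chi(t_1)\cdots\chi(t_l)=1\quad\text{if } l\le m,\quad t_j\in\bar S,\quad |t_1+\dots+t_l|<\delta. \tag{7}$$
*If $G=\{t\in\bar S:\chi(t)=1\}$, then $\phi_v=\tilde\phi_v$ on $mG$ and $\phi_e=\tilde\phi_e$ on $(m-1)G$.*

The next two lemmas give a dichotomy. Regularly spaced gaps in $\bar S$ force a large variance, while a missing gap makes the sumsets long.

**Lemma 3.** *Let $w>0$ and let $J\ge2$ be an integer. Suppose that the characteristic function of a centred law with variance $\sigma^2$ vanishes, with its first two derivatives, at $w,2w,\dots,(J-1)w$. Then $\sigma^2w^2\ge\pi^2(1-J^{-2})$.*

**Lemma 4.** *If a symmetric set $G$ contains $[-a,a]$ and the point $ja$ for some integer $2\le j\le2l-1$, then $lG\supset[-(2l-1)a,(2l-1)a]$.*

Our examples come from sampling on lattices. Write
$$f^{h,\theta}=h\sum_{x\in\theta+h\mathbb Z}f(x)\,\delta_x .$$

**Lemma 5.** *Let $f,g$ be real functions with bands $a,a'$, integral one, first moment zero and absolutely convergent second moments. Suppose that $g\ge0$ and $ma+a'\le2\pi/h$.*

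*(a) The pairs $(g^{h,-\theta},f^{h,\theta})$, over all $\theta$ such that $f\ge0$ on $\theta+h\mathbb Z$, are equivalent models.*

*(b) If $f\ge0$ on $\theta+(h/2)\mathbb Z$, then $(g^{h,0},f^{h/2,\theta})$ and $(g^{h,h/2},f^{h/2,\theta})$ are equivalent models.*

*In both cases $\sigma_v^2=\int x^2g$ and $\sigma_e^2=\int x^2f$.*

For an explicit example, prescribe any positive variances and take $f=B_{\sigma_e}$, $g=B_{\sigma_v}$ and $h=2/(m/\sigma_e+1/\sigma_v)$. The offsets $\theta=0$ and $\theta=h/2$ give equivalent symmetric models. Their random-effect laws, and also their error laws, are at least $h/2=\sigma_e/(m+\sigma_e/\sigma_v)$ apart in every $d_q$. The sharp constants require an $f$ that is negative between some lattice points.

**Lemma 6.** *For every $\varepsilon>0$ there are equivalent pairs of the following kinds, with all moments finite.*

*(a) The error law is common and symmetric, $F_v$ is carried by the even integers and $\tilde F_v$ by the odd integers, and $\sigma_e^2<m^2-1/4+\varepsilon$.*

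*(b) $F_e$ is carried by $\frac12+2\mathbb Z$ and $\tilde F_e$ by $-\frac12+2\mathbb Z$, and $\sigma_e^2<m^2-1/4+\varepsilon$.*

*(c) $\phi_v(\pi)\ne\tilde\phi_v(\pi)$, $\phi_e(t)\ne\tilde\phi_e(t)$ for some $0<t<\pi(1-1/m)+\varepsilon$, and $\sigma_e^2<m^2-1+\varepsilon$.*

**Theorem 1.** *For every $m\ge2$, equivalent models satisfy*
$$\phi_v=\tilde\phi_v\ \text{ on }[-U_v,U_v],\qquad \phi_e=\tilde\phi_e\ \text{ on }[-U_e,U_e].$$
*If both have symmetric errors, then $\phi_v=\tilde\phi_v$ on $[-U_s,U_s]$. Each of the three statements becomes false if its interval is enlarged by any factor greater than one.*

**Proof.** Rescale so that $\sigma_e=1$. If $\bar S=\mathbb R$, then $G=\mathbb R$ and the models coincide. Otherwise let $[-a,a]$ be the component of $\bar S$ containing zero. It lies in $G$ because $\chi$ is locally constant. The point $a$ is a limit of points outside $\bar S$, so $\phi_e$, $\tilde\phi_e$ and their first two derivatives vanish there. Lemma 3 with $J=2$ gives $a\ge\sqrt3\,\pi/2$. In particular,
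$$(2l-1)a\ge l\pi\qquad(l\ge2). \tag{8}$$

Suppose that none of $2a,\dots,(m-1)a$ lies in $\bar S$. Lemma 3 with $J=m$ gives $ma\ge U_v$, and hence $(m-1)a\ge U_e$. The first two claims follow from Lemma 2.

Suppose instead that $ja\in\bar S$ for some $2\le j\le m-1$. Applying (7) to $a,\dots,a,-ja$ shows that $ja\in G$. Lemma 4 and (8) give $lG\supset[-l\pi,l\pi]$ for $l=m-1$ and $l=m$. Lemma 2 again gives both claims.

With symmetric errors, $\chi$ takes only the values $\pm1$. The mixture $(F_e+\tilde F_e)/2$ then has variance one and a characteristic function that vanishes off the closed set $G$. If none of $2a,\dots,(2m-1)a$ lies in $G$, apply Lemma 3 to this mixture with $J=2m$, which gives $ma\ge U_s$. Otherwise Lemma 4 and (8) give $mG\supset[-m\pi,m\pi]$. In both cases $mG\supset[-U_s,U_s]$.

Sharpness follows from Lemma 6(c) for $U_v$ and $U_e$. For $U_s$ it follows from Lemma 6(a), where $\phi_v(\pi)=1$ and $\tilde\phi_v(\pi)=-1$. $\square$

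### 3.3 Accuracy of the Resampling Distributions

Let $D_q(v,\mathcal C)$ be the supremum of $d_q(F_v,\tilde F_v)/\sigma_e$ over equivalent pairs in $\mathcal C$. Define $D_q(v,\mathcal C_s)$ and $D_q(e,\mathcal C)$ similarly.

**Theorem 2.** *Assume A0 and A1.*

*(a) For $1\le q\le2$,*
$$D_q(v,\mathcal C_s)=\frac1{\sqrt{m^2-1/4}},$$
$$\frac1{\sqrt{m^2-1/4}}\le D_q(v,\mathcal C)\le\frac1{\sqrt{m^2-1}},$$
$$\frac1{\sqrt{m^2-1/4}}\le D_q(e,\mathcal C)\le\frac{m}{(m-1)\sqrt{m^2-1}}.$$
*For $q>2$, all three quantities lie between $(m^2-1/4)^{-1/2}$ and $C_q/m$, where $C_q$ depends only on $q$.*

*(b) In each of the three cases, no estimator has $d_q$-accuracy below $D_q/2$. For $q\le2$, the fitted law of Step 2 has $d_q$-accuracy $D_q$.*

*(c) The corrected law of Step 4 has $d_1$-accuracy equal to half the corresponding upper bound in (a). In particular, the best possible $d_1$-accuracy for $F_v$ on $\mathcal C_s$ is exactly*
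$$\frac1{\sqrt{4m^2-1}} .$$

**Proof.** (a) Let the characteristic functions of $F$ and $\tilde F$ agree on $[-U,U]$, and put $\nu=dF-d\tilde F$. The integrable functions $F-\tilde F$ and $L$ have transforms $(-it)^{-1}\mathcal F\nu$ and $(-it)^{-2}\mathcal F\nu$. By (4),
$$F-\tilde F=K_1*\nu,\qquad L=K_2*\nu\qquad\text{almost everywhere}. \tag{9}$$
Hence (5) gives $d_2^2\le8\|K_2\|_1=\pi^2/U^2$. For $q>2$, let $Z$ have density $\omega$. Adding an independent copy of $Z/U$ makes the two laws equal, so $d_q\le2(E|Z|^q)^{1/q}/U$. Theorem 1 now gives all the upper bounds. The lower bounds follow from Lemma 6(a) and (b), where the supports are at distance one.

(b) An estimator has the same law under two equivalent models. If it has accuracy $r$ under both, the triangle inequality shows that their distance is at most $2r\sigma_e$. The second claim is Lemma 1 with $\Gamma$ the distance to the true law.

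(c) Let $F$ be the true law. Its quantile function is given by the formula for $Q$ with $F$ in place of $H$. Therefore
$$d_1(\check F,F)\le\int_0^1\!\!\int\big|1\{H(x)<s\}-1\{F(x)<s\}\big|\,dx\,ds\le\|H-F\|_1 .$$
The right side is a $d_2$-continuous function of the fitted model, because $d_1$ is the $L^1$ distance between distribution functions, and translation and dilation are continuous in $L^1$. At an equivalent model, (9) gives $H=F-K_1*dF$, so $\|H-F\|_1\le\pi/(2U)$. Apply Lemma 1. $\square$

### 3.4 Accuracy of the MSE Estimator

For the corners of the Huber score, equivalent error laws are closer than Theorem 2 suggests.

**Lemma 7.** *Equivalent models satisfy $\sup_x|E(e-x)_+-E(\tilde e-x)_+|\le7\sigma_e/m^2$.*

**Theorem 3.** *Fix $c,c',\gamma>0$, $\mu\in\mathbb R$ and $p\in(0,1)$. There are constants $C_1,C_2>0$, depending only on these, such that the following holds for every $m\ge2$.*

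*(a) Under A0–A2, for every $n\ge1$ and every model $\tilde{\mathcal M}$ equivalent to $\mathcal M$,*
$$|M_n(\mathcal M)-M_n(\tilde{\mathcal M})|\le C_2m^{-2}.$$
*The bootstrap estimator fitted over $\mathcal C$ satisfies $P(|\hat M_n-M_n|>2C_2m^{-2})\to0$ as $k\to\infty$.*

*(b) There are a size $n\le C_2m^2$ and two models satisfying A2, with all moments finite, such that for every $k$ and every estimator $\hat M$ based on all $k+1$ areas,*
$$P\big(|\hat M-M_n|\ge C_1m^{-2}\big)\ge C_1$$
*under at least one of the two models.*

**Proof.** Part (a) replaces the errors one at a time and applies Lemma 7. Part (b) varies the lattice offset in Lemma 5. The details are in the Appendix. $\square$

## 4 Comparison with Residual Resampling

Put $\rho=m\sigma_v^2/(\sigma_e^2+m\sigma_v^2)$ and $\tau=1-\sqrt{1-\rho}$. The residuals resampled by Jiongo & Nguimkeu (2016, Section 7) have as limits
$$u=\sqrt\rho\,(v+\bar e),\qquad \epsilon=e_1+(1-\tau)v-\tau\bar e,$$
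where $\bar e$ is the mean of $m$ errors. Under normality their laws $F_u,F_\epsilon$ equal $F_v,F_e$. The next result concerns models outside that assumption.

**Proposition 1.** *(a) The suprema over $\mathcal C_s$ of $d_1(F_u,F_v)/\sigma_e$ and $d_2(F_u,F_v)/\sigma_e$ are at least $\sqrt{2/(\pi m)}$ and $1/\sqrt m$, respectively.*

*(b) For the predictor (2), there are a model satisfying A2 and a constant $C_3>0$ such that, for all large $m$,*
$$\lim_{n\to\infty}|M_n(F_u,F_\epsilon)-M_n(F_v,F_e)|\ge C_3m^{-1/2}.$$

Table 1 evaluates the formulas in Theorem 2 and Proposition 1.

**Table 1:** Worst-case limiting error for $F_v$ under symmetric errors, in units of $\sigma_e$.

| $m$ | Residuals, $d_1$ (at least) | Optimum, $d_1$ | Residuals, $d_2$ (at least) | Step 2, $d_2$ (at most) |
|---|---|---|---|---|
| 2 | 0.564 | 0.258 | 0.707 | 0.516 |
| 5 | 0.357 | 0.101 | 0.447 | 0.201 |
| 10 | 0.252 | 0.050 | 0.316 | 0.100 |
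| 20 | 0.178 | 0.025 | 0.224 | 0.050 |

## 5 Concluding Remarks

For areas of fixed size, the Mallows convergence used by Jiongo & Nguimkeu (2016) cannot be extended to all distributions by any resampling scheme, even when all moments are finite. The worst-case error can nevertheless be reduced from order $m^{-1/2}$ to order $m^{-1}$ for the resampling distributions. Under the conditions of Theorem 3, it can be reduced to order $m^{-2}$ for the MSE. Neither order can be improved.

These are limits as the number of areas grows. We give no rate in $k$ and do not address the computation of Step 2. Without symmetry, the constants are determined only between the bounds of Theorem 2. Theorem 3 holds the parameters of the predictor fixed, and its lower bound needs $n>m$: as its proof shows, equivalent models have the same MSE when $n\le m$.

## 6 Appendix: Proofs

### Proof of Lemma 1

By A1 and Lemma 8.4 of Bickel & Freedman (1981), $d_2(\hat P,P_{\mathcal M})\to0$ in probability. Hence
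$$d_2(P_{\hat{\mathcal M}},P_{\mathcal M})\le2d_2(\hat P,P_{\mathcal M})+1/k\to0$$
in probability. It remains to show that any sequence of models in the class with $d_2(P_{\mathcal M_l},P_{\mathcal M})\to0$ has a subsequence converging to an equivalent model in the class.

Along such a sequence $Y_1^2$ is uniformly integrable. So are $v^2$ and $e_1^2$, because $v=E(Y_1\mid v)$ and $e_1=E(Y_1\mid e_1)$. A subsequence therefore converges in $d_2$. Its limit is equivalent to $\mathcal M$, and symmetry is preserved. $\square$

### Proof of Lemma 2

Equivalence means that
$$\phi_v\Big(\sum_j t_j\Big)\prod_j\phi_e(t_j)=\tilde\phi_v\Big(\sum_j t_j\Big)\prod_j\tilde\phi_e(t_j).$$
The argument $(t,-t,0,\dots,0)$ gives $|\phi_e|=|\tilde\phi_e|$. For $l\le m$ and $t_j\in S$ we obtain
$$\phi_v(t_1+\dots+t_l)=\tilde\phi_v(t_1+\dots+t_l)\,\chi(t_1)\cdots\chi(t_l). \tag{10}$$
Near zero, the cases $l=1,2$ give $\chi=\phi_v/\tilde\phi_v$ and $\chi(s+t)=\chi(s)\chi(t)$. The means are zero, so $\chi'(0)=0$. Thus $\chi=1$ and $\phi_v=\tilde\phi_v\ne0$ on some interval $(-\delta,\delta)$, and (10) gives (7) on $S$.

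Since $\chi(-t)=1/\chi(t)$, it follows that $\chi(s)=\chi(t)$ whenever $s,t\in S$ and $|s-t|<\delta$. Hence $\chi$, (7) and (10) extend to $\bar S$. Equation (10) gives the claim on $mG$. A point of $(m-1)G$ either lies in $\bar S$, and then in $G$ by (7), or is a zero of both $\phi_e$ and $\tilde\phi_e$. $\square$

### Proof of Lemma 3

Add to the given variable an independent one with density $B_{\pi/(Jw)}$. The sum $X$ has $EX^2=\sigma^2+\pi^2/(Jw)^2$ and a density $f$ with band $Jw$. Its characteristic function vanishes, with its first two derivatives, at every nonzero multiple of $w$. So the transform of $(x^2-\pi^2/w^2)f(x)$ vanishes at those points.

Apply (3) to this function with $h=2\pi/w$ and $\theta=\pi/w$. Every term on the left is nonnegative, and the right side is $EX^2-\pi^2/w^2$. $\square$

### Proof of Lemma 4

Take $a=1$. For $0\le i\le l$, the set $lG$ contains $I_i=[ij-(l-i),\,ij+(l-i)]$. The intervals $I_i$ and $I_{i+1}$ meet if $j\le2(l-i)-1$. This holds for $i=0$.

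If $i\ge1$ and the right endpoint $l+i(j-1)$ of $I_i$ is below $2l-1$, then $i+j-2\le i(j-1)\le l-2$. Hence $j\le l-i$, and $I_{i+1}$ again meets $I_i$. The right endpoint of $I_{l-1}$ is at least $2l-1$, so the intervals cover $[0,2l-1]$. Symmetry completes the proof. $\square$

### Proof of Lemma 5

Formula (3), applied to $x^rf$ and $x^rg$ for $r=0,1,2$, gives the masses, means and variances. For fixed $y$, the function $x\mapsto g(x)\prod_jf(y_j-x)$ has band $ma+a'$. Hence
$$h\sum_{x\in\vartheta+h\mathbb Z}g(x)\prod_{j=1}^mf(y_j-x)=\int g(x)\prod_{j=1}^mf(y_j-x)\,dx$$
for every $\vartheta$. In (a), $Y$ lies in $(h\mathbb Z)^m$ and $P(Y=y)$ is $h^m$ times this quantity. In (b), $Y$ lies in $\{\theta+(h/2)\mathbb Z\}^m$ and $P(Y=y)$ is $(h/2)^m$ times it. $\square$

### Proof of Lemma 6

Let $\kappa(x)=\cos\{\pi x/(2m)\}/(m^2-x^2)$. Its transform is a multiple of $\cos(mt)1\{|t|\le\pi/(2m)\}$. It is positive on $(-3m,3m)$, and its zeros are $\pm3m,\pm5m,\dots$. For $0\le\alpha<1$ consider
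$$f_\alpha(x)\propto\kappa(x-\alpha)\kappa(x+\alpha).$$
This product is even and has band $\pi/m$. It is nonnegative at every point whose distance from the odd multiples of $m$ is at least $\alpha$.

On the lattice $\alpha+m+2m\mathbb Z$, the product is positive at $\alpha\pm m$ and zero elsewhere. By (3) its integral is positive, and we normalize it to one. By (3) again, $\int(x-\alpha)^2f_\alpha=m^2$. Thus
$$\int x^2f_\alpha=m^2-\alpha^2,\qquad f_\alpha\ge0\ \text{ on }\theta+2\mathbb Z\ \text{ if }|\theta-m-1|\le1-\alpha. \tag{11}$$

We next shrink the band slightly. Convolving $(1+|x|)^{-7/2}$ with a rescaling of $\omega$ gives an even function $w$ with band $\pi/(2m)$, bounded above and below by positive multiples of $(1+|x|)^{-7/2}$. Both $f_\alpha$ and $f_\alpha'$ are $O(x^{-4})$. So for $0<\eta<1/2$ and a constant $C'$ independent of $\eta$,
$$|f_\alpha((1-\eta)x)-f_\alpha(x)|\le C\min(1,\eta|x|)(1+|x|)^{-4}\le C'\sqrt\eta\,w(x).$$
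For small $\eta$, define $f$ with integral one by
$$f(x)\propto\omega\Big(\frac{\eta\pi x}{2m}\Big)\big\{f_\alpha((1-\eta)x)+C'\sqrt\eta\,w(x)\big\}.$$
This function is even, decreases faster than any power, and is nonnegative wherever $f_\alpha$ is. It has band $a=(1-\eta/2)\pi/m$. By dominated convergence, $\int(1+x^2)|f-f_\alpha|\to0$ as $\eta\to0$. Take $h=2$, and let $g$ be a rescaling of $\omega$ with band $\pi-ma$.

For $\alpha=1/2$, (11) shows that $f\ge0$ on $\frac12+\mathbb Z$. Lemma 5(b) with $\theta=1/2$ gives (a), and Lemma 5(a) with $\theta=\pm1/2$ gives (b).

For (c), fix $\alpha$ close to one and use Lemma 5(a) with two distinct offsets allowed by (11). Then $\phi_v(\pi)=e^{-i\pi\theta}$, and (3) gives
$$\phi_e(\pi-s)=e^{i\pi\theta}\,\mathcal Ff(s)\qquad(0<s<\pi/m).$$
The function $\mathcal Ff_\alpha$ is a convolution of two truncated exponential sums. It is analytic and not identically zero on $(0,\pi/m)$. Choose $s$ close to $\pi/m$ with $\mathcal Ff_\alpha(s)\ne0$, and then take $\eta$ small. $\square$

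### Proof of Lemma 7

Let $V=\{t>0:\phi_e(t)\ne\tilde\phi_e(t)\}$, a subset of $S$. We first show that
$$|S\cap(0,r)|\le7r/m\qquad(r\in V). \tag{12}$$
This is trivial for $m\le7$. Otherwise put $l=\lfloor m/4\rfloor\ge m/7$ and $A=S\cap(0,r)$, and suppose that $|A|>r/l$. On the circle $\mathbb R/r\mathbb Z$, (6) gives $|(l-1)A|+|A|>r$, so $lA$ is the whole circle. Every $x\in[0,r]$ is therefore of the form $t_1+\dots+t_l-jr$ with $t_i\in A$ and $0\le j<l$. Since $-r\in S$, the point $x$ is a sum of at most $2l$ elements of $S$.

To any such sum attach the product of the values of $\chi$ at its terms. Because $4l\le m$, (7) shows that two sums differing by less than $\delta$ have the same product. The product is thus constant over all such sums in $[0,r]$. The one-term sums $0$ and $r$ give $\chi(r)=1$, a contradiction. This proves (12).

By (12), $|V\cap(0,R)|\le7R/m$ for all $R$. By Theorem 1, $V$ misses $(0,U_e]$. Hence
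$$\int_Vt^{-2}\,dt=\int_{U_e}^\infty2R^{-3}\,|V\cap(0,R)|\,dR\le\frac{14}{mU_e}.$$
Since $\mathcal FL=-(\phi_e-\tilde\phi_e)/t^2$, Fourier inversion gives $\|L\|_\infty\le28/(\pi mU_e)$. The bound $U_e\ge\sqrt3\,\pi m/(4\sigma_e)$ finishes the proof. $\square$

### Proof of Theorem 3

Constants $C$ depend only on $c,c',\gamma,\mu,p$ and may change from line to line.

**Preliminary bounds.** The error $\Delta=\hat v-v$ is the midpoint of the zero set of the nonincreasing function
$$\Lambda(x)=\sum_{j=1}^n\psi_c(e_j-x)+\gamma\psi_{c'}(\mu-v-x).$$
It is nondecreasing in each of $e_1,\dots,e_n,\mu-v$ and commutes with a common shift of them. So it is 1-Lipschitz in the maximum norm, and
$$|\Delta|\le\max(|e_1|,\dots,|e_n|,|\mu-v|). \tag{13}$$
In particular $M_n$ is $d_2$-continuous.

If $nc\ge2\gamma c'$, the equation $\Lambda(\Delta)=0$ forces at least $n/4$ errors to satisfy $|e_j|\ge|\Delta|-c$. Then $\Delta^2\le2c^2+8n^{-1}\sum e_j^2$. Together with (13), this gives $M_n\le C$ for all $n$ whenever both variances are at most one. Similarly $|\xi|\le C$ under A2.

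Let $I=[\xi-c/4,\xi+c/4]$. Let $\mathcal E$ be the event that at least $pn/4$ of $e_2,\dots,e_n$ lie within $5c/8$ of $\xi$, and that
$$\sum_{j\ge2}\psi_c(e_j-\xi+c/4)>c+\gamma c',\qquad \sum_{j\ge2}\psi_c(e_j-\xi-c/4)<-c-\gamma c'.$$
On $\mathcal E$, whatever $e_1$ and $v$ may be, $\Delta\in I$ and $\Lambda'\le-pn/4$ almost everywhere on $I$.

Under A2, the summands in the two sums have means at least $pc/4$ and at most $-pc/4$. Hoeffding's inequality gives $P(\mathcal E^c\mid e_j)\le Ce^{-n/C}$ for each $j$. By (13),
$$E(1+\Delta^2)1_{\mathcal E^c}\le Ce^{-n/C}. \tag{14}$$
On $\mathcal E$ we have $|\Delta-\xi|\le4|\Lambda(\xi)|/(pn)$, and $E\Lambda(\xi)^2\le Cn$. Therefore
$$E(\Delta-\xi)^2\le C/n. \tag{15}$$

**Proof of (a).** Suppose first that $n\le m$. Then
$$M_n=E\hat v^2-2E\hat vY_1+2E\hat ve_1+\sigma_v^2,$$
and only $E\hat ve_1$ could differ between the models. The signed measure $A\mapsto E[e_11\{Y\in A\}]$ has transform
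$$-i\,\phi_e'(t_1)\,\phi_v\Big(\sum_j t_j\Big)\prod_{j\ge2}\phi_e(t_j).$$
For $t_1\in S$, this is $-i\phi_e'(t_1)/\phi_e(t_1)$ times the characteristic function of $Y$. It is the same in both models because $\chi$ is locally constant. Equality extends to $t_1\in\bar S$ by continuity, and both transforms vanish for other $t_1$. So the two MSEs are equal.

Now let $n>m$. Since $M_n\le C$ in both models, we may assume that $m$ is large. Theorem 2 gives $d_1(F_e,\tilde F_e)\le C/m$. Under $\tilde F_e$, the probability and the two means used for $\mathcal E$ therefore obey the same bounds with $p/2$ in place of $p$. Thus (14) holds when each of the independent variables is drawn from either model.

Fix $v$, and fix $e_2,\dots,e_n$ in $\mathcal E$. Write $\Lambda(x)=\psi_c(e_1-x)-R(x)$. On $I$ the function $R$ is piecewise linear, $R'\ge pn/4$, and $R'$ has total variation at most $2(n+\gamma)$. As a function of $e_1$, the root $\Delta$ is constant on two half-lines, and between them it is the inverse of $x\mapsto x+R(x)$. Its derivative is thus at most $4/(pn)$, with total variation at most
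$$\frac8{pn}+\frac{32(n+\gamma)}{(pn)^2}\le\frac Cn .$$
Since $\Delta$ is monotone and stays in $I$, the derivative of $\varphi(e_1)=\Delta^2$ also has total variation at most $C/n$. Using $\varphi(z)=\varphi(-\infty)+\int(z-x)_+\,d\varphi'(x)$ and Lemma 7,
$$|E\varphi(e)-E\varphi(\tilde e)|\le C/(nm^2).$$

The same argument applies to the variable $\mu-v$. In place of Lemma 7 we use the bound $d_1(F_v,\tilde F_v)\le C/m$, and the change is at most $C/(nm)$.

Replace the $n+1$ variables one at a time, using the symmetry of $\Delta$ in the errors. With (14), this gives
$$|M_n(\mathcal M)-M_n(\tilde{\mathcal M})|\le\frac C{m^2}+\frac C{nm}+C(n+1)e^{-n/C}\le\frac{C_2}{m^2}.$$
The statement about $\hat M_n$ follows from Lemma 1.

**Proof of (b).** It suffices to treat large $m$, since models equivalent for one area size are equivalent for all smaller sizes.

Let $X$ be standard exponential. For small $s>0$, the root $\xi$ for $s(X-1)$ lies in $(-s,0)$, and the inequalities in A2 hold strictly. The density vanishes near $\xi-c$ and is positive and continuous near $\xi+c$. Convolving it with a sufficiently concentrated rescaling of $\omega$ gives a positive Schwartz density $f$. This density has mean zero, variance below one, some band $a$, and finite Fisher information $\mathcal I$. Its root $\xi$ satisfies
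$$\xi<0,\qquad f(\xi+c)\ne f(\xi-c),\qquad \int_{\xi-c/2}^{\xi+c/2}f>p.$$

Put $h=2\pi/\{(m+1)a\}$. By Lemma 5, the models $\mathcal M_\theta=(f^{h,-\theta},f^{h,\theta})$, $0\le\theta\le h$, are equivalent. The distribution function of $f^{h,\theta}$ is uniformly within $Ch$ of that of $f$. So its root $\xi_\theta$ tends to $\xi$ uniformly in $\theta$, and A2 holds for large $m$.

*The root varies by order $h^2$.* Let $g(x)=f(x)\psi_c(x-\xi)$ and
$$\Phi(\theta)=E_\theta\psi_c(e-\xi)=h\sum_{x\in\theta+h\mathbb Z}g(x).$$
This is a continuous $h$-periodic function with mean zero and first Fourier coefficient $\mathcal Fg(2\pi/h)$. The second derivative of $g$ is an integrable function plus $f(\xi-c)\delta_{\xi-c}-f(\xi+c)\delta_{\xi+c}$. By the Riemann–Lebesgue lemma,
$$t^2|\mathcal Fg(t)|\ge|f(\xi+c)-f(\xi-c)|-o(1)\qquad(t\to\infty).$$
So the mean of $|\Phi|$ is at least $2\eta h^2$ for some fixed $\eta>0$. Hence there are $\theta_0,\theta_1$ with $\Phi(\theta_0)=0$ and $\Phi(\theta_1)\le-\eta h^2$. Since $\psi_c$ is nondecreasing and 1-Lipschitz, $\xi_{\theta_0}=\xi$ and $\xi_{\theta_1}\le\xi-\eta h^2$. Thus
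$$\xi_{\theta_1}^2-\xi_{\theta_0}^2\ge2|\xi|\eta h^2. \tag{16}$$

*The MSE follows the root.* Put $W=\Delta-\xi_\theta$ and $p_\theta=\int_{\xi_\theta-c}^{\xi_\theta+c}f\ge p$. Let $Z_n$ be the Kolmogorov distance between $f^{h,\theta}$ and the empirical law of $e_1,\dots,e_n$. Almost everywhere,
$$|n^{-1}\Lambda'(x)+p_\theta|\le2Z_n+C(h+|x-\xi_\theta|+1/n).$$
Integrating from $\xi_\theta$ to $\Delta$ gives
$$|p_\theta W-n^{-1}\Lambda(\xi_\theta)|\le C|W|\,(Z_n+h+|W|+1/n).$$
We have $|E\Lambda(\xi_\theta)|\le\gamma c'$, and $EZ_n^2\le C/n$ by the Dvoretzky–Kiefer–Wolfowitz inequality. With (15), these give $|EW|\le C(1/n+h/\sqrt n)$. Therefore
$$|M_n(\mathcal M_\theta)-\xi_\theta^2|\le C(1/n+h/\sqrt n).$$
Take $n=\lceil A/h^2\rceil$ with $A$ a large constant. By (16), the MSEs at $\theta_0$ and $\theta_1$ differ by at least $|\xi|\eta h^2$.

*The data do not separate the two models.* The $k$ areas of size $m$ have the same law under both. In the remaining area, $Y_j=(v+\theta)+(e_j-\theta)$. The $n+1$ variables in parentheses are independent, with mass functions $hf(x\mp\theta)$ on $h\mathbb Z$. For either sign, the Cauchy–Schwarz inequality gives
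$$h\sum_{x\in h\mathbb Z}\Big\{\sqrt{f(x\pm\theta_0)}-\sqrt{f(x\pm\theta_1)}\Big\}^2\le h^2\int\{(\sqrt f)'\}^2=\frac{h^2\mathcal I}4 .$$
So the Hellinger affinity of the two laws of the data is at least $(1-h^2\mathcal I/8)^{n+1}$. This is bounded below by a constant $a_0>0$ that depends on neither $m$ nor $k$.

The two error probabilities of any test therefore sum to at least $a_0^2/2$. Apply this to the test that selects the model whose MSE is nearer to $\hat M$. Since $h$ has order $1/m$, (b) follows. $\square$

### Proof of Proposition 1

(a) Take normal errors and $v=\pm A$ with equal probabilities. We have $d_q(F_u,F_v)^q\ge E\min(|u-A|,|u+A|)^q$. As $A\to\infty$, $A(1-\sqrt\rho)\to0$, so the right side tends to $E|\bar e|^q$. The cases $q=1,2$ give the stated values.

(b) Take $v$ standard normal. For small $\eta>0$ put $\xi=-\eta c$, and let $e-\xi$ take the values $-2\eta c/(1-2\eta)$, $c$ and $2c$ with probabilities $1-2\eta$, $\eta$ and $\eta$. Then $Ee=0$, the root is $\xi<0$, and A2 holds with $1-2\eta>p$.

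Let $W=\epsilon-e_1$. Given $e_1$, the mean and second moment of $W$ are $O(1/m)$, and $\sqrt m\,W$ converges in law to $N(0,2\sigma_e^2)$. At the three values of $x=e_1-\xi$, the increment $\psi_c(x+W)-\psi_c(x)$ equals $W$, $\min(W,0)$ and $0$, respectively, up to $O(W^2)$. Hence
$$E\psi_c(\epsilon-\xi)=-\frac{\eta\sigma_e}{\sqrt{\pi m}}\{1+o(1)\}.$$
The root for $F_\epsilon$ therefore lies below $\xi$ by at least a constant times $m^{-1/2}$, and it tends to $\xi$ as $m\to\infty$. The model $(F_u,F_\epsilon)$ has the same variances as $(F_v,F_e)$, so it satisfies A2 for large $m$. By (15), in each model $M_n$ tends to the square of the root as $n\to\infty$. Since $\xi<0$, the claim follows. $\square$

## References

Arellano, M. & Bonhomme, S. (2023). Recovering latent variables by matching. *Journal of the American Statistical Association* 118, 693–706.

Bickel, P. J. & Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics* 9, 1196–1217.

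Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Arkiv för Matematik* 4, 99–157.

Bołbotowski, K. & Bouchitté, G. (2025). Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. arXiv:2511.00232.

Capitao-Miniconi, J., Gassiat, É. & Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

Evdokimov, K. & White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* 28, 925–932.

Hall, P. & Maiti, T. (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. *Annals of Statistics* 34, 1733–1750.

Jaming, P. & Kolountzakis, M. N. (2003). Reconstruction of functions from their triple correlations. *New York Journal of Mathematics* 9, 149–164.

Jiongo, V. D. & Nguimkeu, P. (2016). Bootstrapping mean squared errors of robust small area estimators. Manuscript.

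Jochmans, K. & Weidner, M. (2019). Inference on a distribution from noisy draws. arXiv:1803.04991.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20, 69–76.

Krein, M. G. (1938). On the best approximation of continuous differentiable functions on the whole real axis. *Doklady Akademii Nauk SSSR* 18, 615–624.

Littmann, F. (2005). Entire approximations to the truncated powers. *Constructive Approximation* 22, 273–295.

Macbeath, A. M. (1953). On measure of sum sets II. The sum-theorem for the torus. *Proceedings of the Cambridge Philosophical Society* 49, 40–43.

Neumann, M. H. (2007). Deconvolution from panel data with unknown error distribution. *Journal of Multivariate Analysis* 98, 1955–1968.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 45, 802–817.

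Sinha, S. K. & Rao, J. N. K. (2009). Robust small area estimation. *Canadian Journal of Statistics* 37, 381–399.

Tian, K., Kong, W. & Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* 30.
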